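\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\GAMMA}{\operatorname{Gamma}}
\newcommand{\BETA}{\operatorname{Beta}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{Who Is the Favourite in the Gladiator Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
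In the gladiator game two teams fight a sequence of duels, each won with probability proportional to strength, until one team is eliminated. The optimal allocations of strength are known. We ask which of two different, given teams is more likely to win. If the total strengths are equal and one strength vector is majorized by the other, then the more equal team is the favourite. This is the first case of a rule of signs: when every gladiator is replaced by $k$ copies and $k$ grows, the favourite changes at most as often as the partial sums of the two ordered strength vectors cross. The stronger team is the favourite once its surplus reaches one third of the gap between its best gladiator and the opponent's worst, and the constant is sharp. On the other hand, any $K$ tournaments on $N$ vertices are realized, at $k=1,\dots,K$, by $N$ teams of equal total strength with $O(KN)$ gladiators each. The majorization inequality extends to weighted sums of i.i.d.\ variables from any nondegenerate generalized gamma convolution, such as a lognormal or Pareto law.
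\end{abstract}

\section{Introduction}\label{se:intro}

\citet{KLN} introduced the \emph{gladiator game}, in which two teams meet in successive duels and the odds in each duel are the ratio of the two strengths. They expressed the probability of victory through sums of exponential variables and observed that dominance among teams is not transitive. \citet{RSY} turned this model into an allocation game in the tradition of \citet{Bor}. In their equilibria the stronger team divides its strength equally among all its gladiators, and the weaker team divides it equally among some of them.

A by-product of their analysis is that, for equal total strengths, a team of $m$ identical gladiators is more likely than not to beat any other team of at most $m$ gladiators. When both teams are uniform this is the mean--median inequality for the beta distribution \citep{GM}. Their results do not compare two teams neither of which is uniform.

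We ask how the favourite can be read off two arbitrary lists of strengths. The first guess is that, for equal totals, the more equal team is the favourite. One team is then reached from the other by a chain of small equalizing transfers, but without transitivity such a chain proves nothing. We obtain the following answers.
\begin{enumerate}[(i)]
\item The guess is correct, with ``more equal'' understood as majorization.
\item If each gladiator is replaced by $k$ copies, the favourite may depend on $k$. The number of reversals is at most the number of crossings of the partial sums of the ordered strengths.
\item The stronger team is the favourite if its surplus is at least one third of the difference between its strongest gladiator and the opponent's weakest. No smaller constant will do.
\item Without such conditions, every pattern of favourites among $N$ teams and for $k=1,\dots,K$ occurs, even with equal totals. The team size needed is $KN$, up to a logarithmic factor.
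\end{enumerate}

Weighted sums of gamma variables have been compared under majorization by \citet{BDHP}, \citet{DP}, \citet{RS} and \citet{Yu}. Those papers compare two distribution functions at a fixed point. For equal means the distribution functions must cross, and locating the crossing does not say which of two independent sums is more likely to be larger. We settle this for all generalized gamma convolutions, with no moment assumption. For Pareto variables with infinite mean, \citet{CEW} showed that an average stochastically dominates a single term. A finite mean rules this out, whereas our comparison remains valid.

The constant in (iii) is that of \citet{CR}, who proved that the median of a $\GAMMA(\alpha,1)$ law exceeds $\alpha-1/3$. \citet{Ker} found the analogous bound for the beta median numerically, and \citet{Lyo} proved it. That bound is the case of (iii) in which both teams are uniform. Result (iv) is in the spirit of \citet{BGH}, whose dice display all tournaments as the number of rolls varies.

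For (i) and (ii) we move the Fourier inversion integral to the curve on which the moment generating function is real. This curve was used by \citet{Kwa} in the fluctuation theory of L\'evy processes and by \citet{Tan} to bound densities of sums of exponentials. Here we count its crossings with the imaginary axis. For (iii) we combine perturbation with unimodality, as do \citet{SB} and \citet{RSY}, but we perturb the shape parameters instead of the weights.

Section~\ref{se:model} fixes the notation. Sections~\ref{se:main} and~\ref{se:ineq} state the results for teams and for gamma variables, and Section~\ref{se:proofs} proves them. Section~\ref{se:related} draws some consequences, and Section~\ref{se:comments} lists what remains open.

\section{The model}\label{se:model}

Teams $A$ and $B$ are given by vectors of positive strengths $\ba=(a_1,\dots,a_m)$ and $\bb=(b_1,\dots,b_n)$, with totals $c_A$ and $c_B$. In a duel, strength $a$ beats strength $b$ with probability $a/(a+b)$. The loser is removed, the winner is unchanged, and a team loses when it has nobody left. By \citet{KLN} \citep[see also][Proposition~4.1]{RSY}, team $A$ wins with probability
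\begin{equation}\label{eq:G}
\Prob\Big(\sum_{i=1}^m a_iX_i>\sum_{j=1}^n b_jY_j\Big),
\end{equation}
where all $X_i,Y_j$ are independent standard exponentials. We therefore identify teams that differ by a permutation.

The \emph{$k$-fold match} is played after replacing every gladiator on both sides by $k$ copies. Its winning probability is \eqref{eq:G} with $X_i,Y_j\sim\GAMMA(k,1)$, which makes sense for every real $k>0$. We write it as $1/2+H_k(\ba,\bb)$ and call $A$ the \emph{favourite} of the $k$-fold match if $H_k(\ba,\bb)>0$. The ordinary match is $k=1$.

Pad the shorter vector with zeros to length $M=\max(m,n)$, arrange both vectors in increasing order, and put
\[
D_j=\sum_{i=1}^j\big(a_{(i)}-b_{(i)}\big),\qquad j=1,\dots,M.
\]
Thus $D_M=c_A-c_B$, and $\ba$ is \emph{majorized} by $\bb$ if all $D_j\ge0$ and $D_M=0$. For a sequence or a function, $S(\cdot)$ denotes the number of sign changes, zeros being ignored.

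\section{Main results}\label{se:main}

\begin{theorem}\label{th:signs}
Let $\ba$ and $\bb$ be different teams.
\begin{enumerate}[\rm (a)]
\item If $D_j\ge0$ for all $j$, in particular if $\ba$ is majorized by $\bb$, then $H_k(\ba,\bb)>0$ for all $k>0$.
\item In general, $k\mapsto H_k(\ba,\bb)$ has at most $S(D_1,\dots,D_M)$ zeros in $(0,\infty)$.
\item For every odd $m\ge3$ there are two teams of $m$ gladiators, with equal totals, for which the favourite alternates at $k=1,\dots,m-1$. These teams attain the bound in {\rm (b)}.
\end{enumerate}
\end{theorem}

By part (a), concentrating strength is a handicap between teams of equal total. The next theorem says how much extra strength is sure to make up for it.

\begin{theorem}\label{th:third}
Let $\bar a=\max_i a_i$ and $\underline b=\min_j b_j$. If $c_A>c_B$ and
\begin{equation}\label{eq:third}
c_A-c_B\ \ge\ \tfrac13\,(\bar a-\underline b),
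\end{equation}
then $H_k(\ba,\bb)>0$ for all $k\ge1$. The statement fails, already for $k=1$, if $1/3$ is replaced by a smaller constant.
\end{theorem}

Condition \eqref{eq:third} does not involve the sizes of the teams. For instance, if all strengths lie between $1$ and $4$, a lead of $1$ in total strength makes a team the favourite.

A \emph{tournament} on $\{1,\dots,N\}$ names a winner for each pair.

\begin{theorem}\label{th:universal}
Let $N\ge2$ and $K\ge1$.
\begin{enumerate}[\rm (a)]
\item For any tournaments $T_1,\dots,T_K$ on $\{1,\dots,N\}$ there are $N$ teams, each of total strength $1$ and with $2K(N+1)+1$ gladiators, such that for $k=1,\dots,K$ the favourites of the $k$-fold matches are given by $T_k$.
\item If every such sequence of tournaments is realized by teams of $m$ gladiators, with arbitrary totals, then
\[
m\ \ge\ \frac{K(N-1)}{2\log_2(\ee K^4N^2)}.
\]
\end{enumerate}
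\end{theorem}

\section{Probability inequalities}\label{se:ineq}

Consider a finite sum
\begin{equation}\label{eq:W}
W=\sum_i\lambda_iZ_i,\qquad \lambda_i\ne0,\quad Z_i\sim\GAMMA(\alpha_i,1)\text{ independent},\quad \alpha_i>0,
\end{equation}
and let $W_k$ be the same sum with shapes $k\alpha_i$. Define
\[
\psi(s)=-\sum_i\alpha_i\log(1-\lambda_is),\qquad
\Delta(t)=\im\psi(\ii t)=\sum_i\alpha_i\arctan(\lambda_it).
\]
Suppose that the $\lambda_i$ take both signs. Then $\psi$ is analytic in the open upper half-plane $\mathbb H$ and across the interval $I=(1/\min\lambda_i,\,1/\max\lambda_i)$. On $I$ it is strictly convex and tends to $+\infty$ at both ends. Let $s_0$ be its minimizer there, and let $\tau_0=-\psi(s_0)\ge0$. Let $\Gamma$ consist of the segment from $0$ to $s_0$ and all points of $\mathbb H$ at which $\psi$ is real.

\begin{proposition}\label{pr:angle}
If the $\lambda_i$ take both signs, then for each $\tau>0$ there is exactly one $s(\tau)\in\Gamma$ with $\psi(s(\tau))=-\tau$. Let $\theta(\tau)=\arg s(\tau)\in[0,\pi]$.
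\begin{enumerate}[\rm (a)]
\item For all $k>0$,
\begin{equation}\label{eq:angle}
\Prob(W_k>0)-\frac12=\frac k\pi\int_0^\infty\Big(\theta(\tau)-\frac\pi2\Big)\ee^{-k\tau}\diff\tau .
\end{equation}
\item The map $y(\tau)=\im s(\tau)$ is an increasing bijection from $(\tau_0,\infty)$ to $(0,\infty)$, and for $\tau>\tau_0$ the sign of $\theta(\tau)-\pi/2$ is that of $\Delta(y(\tau))$. For $0<\tau\le\tau_0$ it is the sign of $\Delta(t)$ for small $t>0$.
\end{enumerate}
\end{proposition}

A nonnegative variable $X$ is a \emph{generalized gamma convolution} (GGC) if
\begin{equation}\label{eq:ggc}
\E[\ee^{sX}]=\exp\Big(\gamma s-\int_0^\infty\log(1-cs)\,U(\mathrm dc)\Big),\qquad \operatorname{Re}s\le0,
\end{equation}
where $\gamma\ge0$ and $U$ is a measure on $(0,\infty)$ with $\int\log(1+c)\,U(\mathrm dc)<\infty$. It is nondegenerate if $U\ne0$. The class contains the gamma, lognormal, Pareto and inverse Gaussian laws, and the Weibull laws of shape at most one \citep{Bon}.

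\begin{theorem}\label{th:ggc}
Let $X_1,\dots,X_m,Y_1,\dots,Y_n$ be i.i.d.\ with a nondegenerate GGC law. If $\ba$ and $\bb$ are different teams and $D_j\ge0$ for all $j$, then
\[
\Prob\Big(\sum_{i=1}^m a_iX_i>\sum_{j=1}^n b_jY_j\Big)>\frac12 .
\]
\end{theorem}

Theorem~\ref{th:third} comes from the following inequality, in which the shapes are arbitrary.

\begin{theorem}\label{th:gamma}
Let $a>b>0$, and let $W$ be as in \eqref{eq:W} with every $\lambda_i\in(-\infty,-b]\cup(0,a]$. If $\E[W]\ge(a-b)/3$, then $\Prob(W>0)>1/2$.
\end{theorem}

\section{Proofs of the main results}\label{se:proofs}

We begin with Proposition~\ref{pr:angle}, which gives Theorem~\ref{th:signs}(a),(b) and Theorem~\ref{th:ggc}. Three lemmas then lead to Theorems~\ref{th:gamma} and~\ref{th:third}. The constructions come last. Throughout we use the inversion formula
\begin{equation}\label{eq:inv}
\Prob(W>x)=\frac12+\frac1\pi\int_0^\infty\im\big[\ee^{-\ii tx}\varphi(t)\big]\frac{\mathrm dt}{t},\qquad \varphi(t)=\ee^{\psi(\ii t)}.
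\end{equation}
The integral converges absolutely, since $W$ has a mean and $\varphi(t)=O(t^{-\sum\alpha_i})$.

\begin{proof}[Proof of Proposition~\ref{pr:angle}]
For $s=x+\ii y\in\mathbb H$,
\begin{equation}\label{eq:pick}
\frac{\partial}{\partial x}\im\psi(s)=\im\psi'(s)=y\sum_i\frac{\alpha_i\lambda_i^2}{|1-\lambda_is|^2}>0 .
\end{equation}
As $x$ runs over the real line, $\im\psi(x+\ii y)$ increases from $-\pi\sum_{\lambda_i<0}\alpha_i$ to $\pi\sum_{\lambda_i>0}\alpha_i$. So it has a unique zero $x(y)$, which is smooth in $y>0$. The function $y^{-1}\im\psi(x+\ii y)$ extends analytically to $y=0$, $x\in I$, where it equals $\psi'(x)$. Since $\psi''(s_0)>0$, the implicit function theorem extends $x(y)$ smoothly to $x(0)=s_0$.

Thus $\Gamma$ is a path from $0$ to $\infty$. Along the initial segment $\psi$ decreases strictly from $0$ to $-\tau_0$. Along the curve $x(y)+\ii y$, $y>0$, its derivative $\psi'(s)(x'(y)+\ii)$ is real, and nonzero by \eqref{eq:pick}. As $\operatorname{Re}\psi(s)\to-\infty$ when $|s|\to\infty$, the function $\psi$ continues to decrease strictly, to $-\infty$. Hence $s(\tau)$ is well defined and continuous, and $y(\tau)$ is an increasing bijection.

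By \eqref{eq:pick}, $-x(y)$ has the sign of $\im\psi(\ii y)=\Delta(y)$. If $\tau_0>0$, then $-s_0$ has the sign of $\psi'(0)=\Delta'(0)\ne0$. This proves (b).

For (a), let $\Psi=\ee^{k\psi}$, and take $\log s$ with argument in $[0,\pi]$. Integration by parts gives
\[
\int_{\ii\varepsilon}^{\ii\infty}\Psi(s)\frac{\mathrm ds}{s}
=-\Psi(\ii\varepsilon)\log(\ii\varepsilon)-\int_{\ii\varepsilon}^{\ii\infty}\Psi'(s)\log s\diff s .
\]
The imaginary part of the boundary term tends to $-\pi/2$ as $\varepsilon\downarrow0$. So \eqref{eq:inv}, applied to $W_k$, becomes
\[
\Prob(W_k>0)=-\frac1\pi\im\int_0^{\ii\infty}\Psi'(s)\log s\diff s .
\]
The integrand is analytic in $\mathbb H$ and continuous up to $I\setminus\{0\}$. It has at most a logarithmic singularity at $0$, and it is $O(|s|^{-1-k\sum\alpha_i}\log|s|)$ at infinity, uniformly in the argument. By Cauchy's theorem we may integrate along $\Gamma$ instead. There $\Psi'(s)\diff s=-k\ee^{-k\tau}\diff\tau$ and $\im\log s=\theta(\tau)$, which gives \eqref{eq:angle}.
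\end{proof}

We use Laguerre's rule of signs for Laplace transforms \citep[see][]{Kar}: if $g\not\equiv0$ is continuous on $(0,\infty)$ and $\int_0^\infty g(\tau)\ee^{-k\tau}\diff\tau$ converges absolutely for all $k>0$, then this transform has at most $S(g)$ zeros in $(0,\infty)$. For two teams put
\begin{align*}
L(u)&=\sum_i\min(a_i,u)-\sum_j\min(b_j,u),\\
\Delta_{\ba,\bb}(t)&=\sum_i\arctan(a_it)-\sum_j\arctan(b_jt).
\end{align*}

\begin{lemma}\label{le:phase}
Let $\ba$ and $\bb$ be different teams. Then $\Delta_{\ba,\bb}$ has at most $S(D_1,\dots,D_M)$ zeros in $(0,\infty)$. If all $D_j\ge0$, then $L\ge0$ and $\Delta_{\ba,\bb}>0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
The function $L$ is piecewise linear, vanishes at $0$, is eventually constant, and is not identically zero. For the padded vector $\ba$,
\begin{equation}\label{eq:legendre}
\sum_i\min(a_i,u)=\min_{0\le j\le M}\big\{a_{(1)}+\dots+a_{(j)}+(M-j)u\big\},
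\end{equation}
and the minimizing $j$ are the integers in
\[
J_{\ba}(u)=\big[\#\{i:a_i<u\},\ \#\{i:a_i\le u\}\big].
\]
In each component of $\{L\ne0\}$ choose a point $u$ that maximizes $|L|$. Then $J_{\ba}(u)$ and $J_{\bb}(u)$ intersect, since otherwise the two one-sided derivatives of $L$ at $u$ would have the same strict sign. For a common index $j$ we get $L(u)=D_j$. These indices are nondecreasing in $u$. Hence $S(L)\le S(D_1,\dots,D_M)$, and $L\ge0$ if all $D_j\ge0$.

Next, $\arctan(at)=\int_0^\infty\min(a,u)\,2t^3u(1+t^2u^2)^{-2}\diff u$. Therefore
\[
\Delta_{\ba,\bb}(t)=\int_0^\infty\frac{2t^3uL(u)}{(1+t^2u^2)^2}\diff u
=\frac2t\int_0^\infty z\ee^{-z/t^2}\int_0^\infty uL(u)\ee^{-zu^2}\diff u\diff z .
\]
The first expression is positive if $L\ge0$. The second consists of two successive Laplace transforms, so it has at most $S(L)$ zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:signs}{\rm (a),(b)}]
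Apply Proposition~\ref{pr:angle} with coefficients $a_i$ and $-b_j$ and unit shapes, so that $\Delta=\Delta_{\ba,\bb}$. If all $D_j\ge0$, Lemma~\ref{le:phase} gives $\theta>\pi/2$ everywhere, and (a) follows from \eqref{eq:angle}. In general $\theta-\pi/2$ is bounded, continuous and not identically zero, and it has at most $S(D_1,\dots,D_M)$ sign changes. Laguerre's rule applied to \eqref{eq:angle} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ggc}]
Let $V=\sum a_iX_i-\sum b_jY_j$. The constant $\gamma$ in \eqref{eq:ggc} adds $\gamma D_M\ge0$ to $V$, so we may assume $\gamma=0$. Then $\E[\ee^{\ii tV}]=\ee^{\chi(\ii t)}$ for $t>0$, where
\[
\chi(s)=-\int_0^\infty\Big[\sum_i\log(1-a_ics)+\sum_j\log(1+b_jcs)\Big]U(\mathrm dc),\qquad s\in\mathbb H .
\]
On compact subsets of $\mathbb H$ the integrand is $O(\log(1+c))$. By truncating and discretizing $U$ we obtain nonzero finitely supported measures $U_\nu$ whose functions $\chi_\nu$ converge to $\chi$ locally uniformly in $\mathbb H$. The corresponding variables $V_\nu$ have the form \eqref{eq:W} and converge in law to $V$. The law of $V$ has no atoms, because its L\'evy measure is infinite. So it suffices to bound $\Prob(V_\nu>0)-1/2$ below by a positive constant.

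By Lemma~\ref{le:phase}, $\im\chi_\nu(\ii t)=\int\Delta_{\ba,\bb}(ct)\,U_\nu(\mathrm dc)>0$ for all $t>0$. Hence the angle $\theta_\nu$ of $V_\nu$ exceeds $\pi/2$ everywhere. Likewise $\im\chi(\ii)>0$. As $x\to-\infty$, the contribution of the $a_i$ to $\im\chi(x+\ii)$ decreases to $0$, while that of the $b_j$ is negative and decreasing. So $\chi(s^*)$ is real for some $s^*=x^*+\ii$ with $x^*<0$.

Take a closed disc centred at $s^*$, inside the open second quadrant, on whose boundary $\chi\ne\chi(s^*)$. On this disc $\arg s\ge\pi/2+\varepsilon$ for some $\varepsilon>0$. By Rouch\'e's theorem there is $\eta>0$ such that, for all large $\nu$, the function $\chi_\nu$ takes in the disc every value within $\eta$ of $\chi(s^*)$. The real values are taken on the path $\Gamma$ of $V_\nu$. Thus $\theta_\nu\ge\pi/2+\varepsilon$ on a fixed interval of values of $\tau$, and \eqref{eq:angle} gives the required bound.
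\end{proof}

We turn to Theorem~\ref{th:gamma}. Some of the shapes in \eqref{eq:W}, but not all, may now vanish. We call $\lambda_i$ \emph{present} if $\alpha_i>0$. Let $F$ be the distribution function of $W$, and define
\[
g(x)=\frac{F(0)-F(-x)}{x},\qquad \rho(\lambda)=\int_0^\infty g(\lambda u)\ee^{-u}\diff u\qquad(x,\lambda\ne0).
\]

\begin{lemma}\label{le:derivative}
The function $\rho$ is finite. The probability $\Phi(\bal)=\Prob(W\le0)$ is continuously differentiable on the set of nonzero vectors $\bal\ge0$, and $\partial\Phi/\partial\alpha_i=-\lambda_i\rho(\lambda_i)$.
\end{lemma}

\begin{proof}
We have $\partial\varphi/\partial\alpha_i=-\varphi(t)\log(1-\ii\lambda_it)$ and
\[
-\log(1-\ii\lambda t)=\int_0^\infty(\ee^{\ii\lambda tu}-1)\frac{\ee^{-u}}{u}\diff u .
\]
The integral of the modulus of this integrand is $O(\log(1+|\lambda|t))$. The function $|\varphi(t)|\log(1+|\lambda|t)/t$ has an integrable bound, locally uniformly in $\bal$. So we may differentiate \eqref{eq:inv} under the integral sign and exchange the two integrals. The result is
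\[
\frac{\partial\Phi}{\partial\alpha_i}=\int_0^\infty\big[F(-\lambda_iu)-F(0)\big]\frac{\ee^{-u}}u\diff u=-\lambda_i\rho(\lambda_i).
\]
The same estimate shows that $\rho(\lambda)$ is finite for every $\lambda\ne0$.
\end{proof}

\begin{lemma}\label{le:unimodal}
Suppose that coefficients of both signs are present. If $\mu_1<\mu_2<\mu_3$ are nonzero, then $\rho(\mu_2)>\min\{\rho(\mu_1),\rho(\mu_3)\}$.
\end{lemma}

\begin{proof}
Linear combinations of independent gamma variables are self-decomposable, and every self-decomposable law is unimodal \citep{Yam}. So $-W$ has a unimodal density $h$, and $g(x)=x^{-1}\int_0^xh>0$. Replacing $W$ by $-W$ if necessary, assume $\mu_2>0$. Put
\[
r=\rho(\mu_2)>0,\qquad f=g-r,\qquad J(x)=xf(x)=\int_0^x(h-r).
\]

By unimodality, $J$ cannot rise, then fall, and then rise again. It follows that $f$ cannot have signs $+,-,+$ at points $x_1<x_2<x_3$. Indeed, for $x_2>0$ the forbidden behaviour of $J$ would occur along $0,x_1,x_2,x_3$ if $x_1>0$, and along $x_1,0,x_2,x_3$ if $x_1<0$. The case $x_2<0$ is symmetric.

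Also $f(x)\to-r$ as $|x|\to\infty$, and $\int_0^\infty f(x)\ee^{-x/\mu_2}\diff x=0$. Hence there are $\xi_1<\xi_2$, with $\xi_2>0$, such that $f\ge0$ on $(\xi_1,\xi_2)$ and $f\le0$ outside. There are three cases.
\begin{enumerate}[(i)]
\item $\xi_1\le0$. On $(0,\infty)$ the function $f(x)\ee^{-x/\mu_2}$ has integral zero and changes sign once, from $+$ to $-$. Multiplying it by the strictly increasing function $\ee^{x/\mu_2-x/\mu_3}$ makes the integral negative. So $\rho(\mu_3)<r$.
\item $\xi_1>0$ and $\mu_1<0$. Then $f\le0$ on the negative half-line, strictly so far out, and $\rho(\mu_1)<r$.
\item $\xi_1>0$ and $\mu_1>0$. Choose $p,q$ so that $p\ee^{-x/\mu_1}+q\ee^{-x/\mu_3}-\ee^{-x/\mu_2}$ vanishes at $\xi_1$ and $\xi_2$. Cramer's rule gives $p,q>0$. After multiplication by $\ee^{x/\mu_2}$ this function is strictly convex, so it is negative between $\xi_1$ and $\xi_2$ and positive outside. Integrating it against $f$ over $(0,\infty)$ gives
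\[
p\mu_1\big(\rho(\mu_1)-r\big)+q\mu_3\big(\rho(\mu_3)-r\big)<0 .\qedhere
\]
\end{enumerate}
\end{proof}

The third lemma is the inequality of \citet{Ker} and \citet[Theorem~5]{Lyo}. We give a short proof, based on the normalizing transformation of \citet{Ans}, for the whole range that we need.

\begin{lemma}\label{le:beta}
Let $1/3<\alpha<\beta$ and $p=(\alpha-1/3)/(\alpha+\beta-2/3)$. If $T\sim\BETA(\alpha,\beta)$, then $\Prob(T\le p)<1/2$.
\end{lemma}

\begin{proof}
Write $v=x(1-x)$ and $z(x)=\int_p^xv^{-2/3}$. Since $p<1/2$, the range of $z$ is an interval $(-l,l')$ with $l<l'$. The density of $z(T)$ is proportional to $\exp\{-(\alpha+\beta-2/3)\kappa(z)\}$, where $\kappa=-p\log x-(1-p)\log(1-x)$. Differentiating with respect to $z$, and using $(1-2x)^2=1-4v$, we find
\[
u:=\kappa'=(x-p)v^{-1/3},\qquad u''=Qu,\qquad Q=\tfrac29(1-v)v^{-2/3}.
\]
As a function of $z$, the quantity $v$ is symmetric about $z(1/2)>0$ and decreases with the distance from that point. Since $Q$ is decreasing in $v$, we have $Q(-z)>Q(z)$ for $0<z<l$.

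On this interval $u$ and $\tilde u(z)=-u(-z)$ are positive, and
\[
(\tilde u'u-\tilde uu')'=\big(Q(-z)-Q(z)\big)u\tilde u>0 .
\]
Both functions vanish at $0$ and have the same positive slope there, so $\tilde u/u$ increases from $1$. Hence $\kappa(-z)>\kappa(z)$ on $(0,l)$, and $\Prob(z(T)<0)<\Prob(z(T)>0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gamma}]
Merge equal coefficients, and add $a$ and $-b$ to the list, with shape zero, if they are missing. Let $\bal^0$ be the resulting vector of shapes, let $\delta=\E[W]>0$, and suppose that $\Phi(\bal^0)\ge1/2$. Consider the closed set
\[
\Omega=\Big\{\bal\ge0:\ \sum_i\alpha_i\lambda_i=\delta,\quad \alpha_i\le\alpha_i^0\text{ whenever }\lambda_i\notin\{a,-b\}\Big\}.
\]
If $\bal\to\infty$ in $\Omega$, the shapes of $a$ and $-b$ both diverge, while the mean and the other shapes stay bounded. Then $\Phi(\bal)\to1/2$ by the central limit theorem. So the supremum of $\Phi$ on $\Omega$ is attained if it exceeds $1/2$, and otherwise it is attained at $\bal^0$.

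Fix a maximizer. A positive coefficient is present because $\delta>0$, and a negative one because $\Phi>0$. Raise the contribution of a coefficient $\lambda'$ to the mean by $\varepsilon$, and lower that of another coefficient $\lambda$ by $\varepsilon$, by changing their shapes. For small $\varepsilon>0$ we stay in $\Omega$, provided that
\begin{itemize}
\item $\lambda'=a$, or $\lambda'$ is negative and present; and
\item $\lambda=-b$, or $\lambda$ is positive and present.
\end{itemize}
By Lemma~\ref{le:derivative} and maximality, $\rho(\lambda)\le\rho(\lambda')$ for all such pairs.

If some $\lambda\in(0,a)$ were present, take any present $\lambda'<0$. The triple $\lambda'<\lambda<a$ would contradict Lemma~\ref{le:unimodal}. If some $\lambda'<-b$ were present, so would the triple $\lambda'<-b<a$. Thus only $a$ and $-b$ are present, with shapes $\alpha,\beta>0$, say. At the maximizer
\[
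\Phi=\Prob\Big(T\le\frac b{a+b}\Big),\qquad T\sim\BETA(\alpha,\beta),\qquad a\Big(\alpha-\frac13\Big)\ge b\Big(\beta-\frac13\Big).
\]
If $\alpha\ge\beta$, then $\Phi<\Prob(T\le1/2)\le1/2$. If $\alpha<\beta$, the last displayed inequality forces $\alpha>1/3$ and $b/(a+b)\le p$, with $p$ as in Lemma~\ref{le:beta}. Again $\Phi<1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:third}]
If $\bar a>\underline b$, apply Theorem~\ref{th:gamma} with $a=\bar a$, $b=\underline b$ and all shapes equal to $k$. The mean is $k(c_A-c_B)\ge(\bar a-\underline b)/3$.

If $\bar a\le\underline b$, then $m>n$. The differences $a_{(i)}-b_{(i)}$ are positive for $i\le m-n$ and nonpositive afterwards, and their sum is positive. So all $D_j>0$, and Theorem~\ref{th:signs}(a) applies.

For sharpness, fix $a>b>0$ with $a/b$ irrational, and $0<\delta<(a-b)/3$. Choose $m,n\to\infty$ with $ma-nb\to\delta$. Let $A$ have $m$ gladiators of strength $a$, and let $B$ have $n$ of strength $b$. With $\sigma^2=ma^2+nb^2$ we have $(ma^3-nb^3)/\sigma^2\to a-b$. By \eqref{eq:inv},
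\begin{align*}
\sigma H_1(\ba,\bb)&=\frac1\pi\int_0^\infty|\varphi(u/\sigma)|\,\frac{\sigma\sin\Delta_{\ba,\bb}(u/\sigma)}{u}\diff u\\
&\longrightarrow\frac1\pi\int_0^\infty\ee^{-u^2/2}\Big(\delta-\frac{a-b}3u^2\Big)\diff u=\frac{\delta-(a-b)/3}{\sqrt{2\pi}}<0 .
\end{align*}
Dominated convergence applies because $|\sigma\Delta_{\ba,\bb}(u/\sigma)|\le C(u+u^3)$ and $|\varphi(u/\sigma)|\le C(1+u^2)^{-2}$ for large $m$. So $B$ is eventually the favourite, and $\delta$ can be arbitrarily close to $(a-b)/3$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:signs}{\rm (c)} and~\ref{th:universal}{\rm (a)}]
Let $m=2d+1$. Fix distinct positive strengths $e_1,\dots,e_m$ with sum $1$, and put $P(z)=\prod_j(1+e_jz)$. Let $\mathcal V$ be the space of real polynomials of degree less than $2d$. For small $p\in\mathcal V$ the polynomial $P+z^2p$ has $m$ simple negative roots. So it equals $\prod_j(1+a_jz)$ for a team of total strength $1$, which we also call $p$. By \eqref{eq:inv},
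\[
H_k(p,q)=\frac1\pi\int_0^\infty\im\Big[\big(P(-\ii t)-t^2p(-\ii t)\big)^{-k}\big(P(\ii t)-t^2q(\ii t)\big)^{-k}\Big]\frac{\mathrm dt}t .
\]
This function is antisymmetric, and it is smooth near $(0,0)$ because $t^2p(\ii t)/P(\ii t)$ is bounded and is $O(t^2)$ at $0$.

Write $p(\ii t)=p_0(t^2)+\ii t\,p_1(t^2)$, and similarly for $q$ and $P$. Here $p_0,p_1$ are arbitrary polynomials of degree less than $d$, while $P_0,P_1$ have degree $d$. Let $w(t)=|P(\ii t)|^{-2}$. At $(0,0)$ the derivative of $H_k$ in its first argument and its mixed second derivative are
\begin{align*}
\ell_k(p)&=\frac k\pi\int_0^\infty t^2w(t)^{k+1}\,(p_0P_1-p_1P_0)(t^2)\diff t,\\
\omega_k(p,q)&=\frac{k^2}\pi\int_0^\infty t^4w(t)^{k+1}\,(p_0q_1-p_1q_0)(t^2)\diff t .
\end{align*}

\begin{claim}\label{cl:rank}
If $K\le2d$, then $\ell_1,\dots,\ell_K$ are linearly independent. If $K\le d$, every nontrivial linear combination of $\omega_1,\dots,\omega_K$ has rank at least $2(d-K+1)$.
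\end{claim}

\begin{proof}
Since $w$ is strictly decreasing, a nontrivial combination $R$ of $w^2,\dots,w^{K+1}$ has at most $K-1$ zeros in $(0,\infty)$. So there is a polynomial $r$ of degree less than $K$ such that $R(t)r(t^2)>0$ outside a finite set.

The polynomials $P_0$ and $P_1$ are coprime, because $P(z)$ and $P(-z)$ have no common root. Hence $p\mapsto p_0P_1-p_1P_0$ is injective, and therefore onto the polynomials of degree less than $2d$. At the preimage of $r$, the combination of the $\ell_k$ with weight $R$ is positive. This proves the first assertion.

Let $\langle f,g\rangle=\int_0^\infty t^4R(t)f(t^2)g(t^2)\diff t$, for polynomials of degree less than $d$. If $f\ne0$ has degree at most $d-K$, then $\langle f,rf\rangle>0$. So this form has rank at least $d-K+1$, and $\langle p_0,q_1\rangle-\langle p_1,q_0\rangle$ has twice its rank.
\end{proof}

For Theorem~\ref{th:signs}(c), take $K=2d$ and choose $p$ with $\ell_k(p)=(-1)^k$ for $k\le K$. For small $\varepsilon>0$ the numbers $H_k(\varepsilon p,0)$ alternate in sign at $k=1,\dots,m-1$. This gives $m-2$ zeros, while $S(D_1,\dots,D_m)\le m-2$ because $D_m=0$.

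For Theorem~\ref{th:universal}(a), take $d=K(N+1)$. By Claim~\ref{cl:rank} the set
\[
\mathcal M=\{p:H_k(p,0)=0\text{ for }k=1,\dots,K\}
\]
is a manifold near $0$, whose tangent space $\mathcal V_0=\bigcap_k\ker\ell_k$ has codimension $K$. Restriction to $\mathcal V_0$ lowers the rank of a bilinear form by at most $2K$. So on $\mathcal V_0$ every nontrivial combination of the $\omega_k$ has rank at least $2K(N-1)+2$.

We construct $u_1,\dots,u_N\in\mathcal V_0$ such that $\omega_k(u_i,u_j)=1$ whenever $i$ beats $j$ in $T_k$. Suppose that $u_1,\dots,u_j$ have been chosen, where $0\le j<N$, and that the $Kj$ functionals $\omega_k(u_i,\cdot)$ on $\mathcal V_0$ are independent. Call their span $E$. The vectors $u$ for which all $\omega_k(u_i,u)$ have the required values $\pm1$ form an affine subspace of codimension $Kj$. If $j=N-1$, any of them will serve as $u_N$.

If $j\le N-2$, we must also keep the functionals independent. This fails only if $\omega(u,\cdot)\in E$ for some nontrivial combination $\omega$ of the $\omega_k$. For fixed $\omega$, these $u$ form a subspace of codimension at least $2K(N-1)+2-Kj$. Up to scale, $\omega$ has $K-1$ parameters. So the bad vectors form a semialgebraic set of codimension at least
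\[
2K(N-1)+2-Kj-(K-1)>Kj .
\]
This set cannot contain our affine subspace, and the induction continues.

Finally, take smooth curves $p^{i}(\varepsilon)$ in $\mathcal M$ that pass through $0$ at $\varepsilon=0$ with velocity $u_i$. The function $(\varepsilon,\eta)\mapsto H_k(p^i(\varepsilon),p^j(\eta))$ vanishes on both axes. Hence
\[
H_k\big(p^i(\varepsilon),p^j(\varepsilon)\big)=\varepsilon^2\omega_k(u_i,u_j)+o(\varepsilon^2),
\]
and for small $\varepsilon>0$ the teams $p^1(\varepsilon),\dots,p^N(\varepsilon)$ realize $T_1,\dots,T_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}{\rm (b)}]
We may assume $m\le K(N-1)/2$. Fix the order in which the gladiators enter, and sum over the possible courses of the $k$-fold match. Two gladiators meet at most once, so
\[
H_k(\ba,\bb)\prod_{i,j}(a_i+b_j)^{k^2}
\]
is a polynomial of degree at most $K^2m^2$. The favourites are thus the signs of $s=KN(N-1)/2$ polynomials in $v=Nm\le s$ variables. By \citet{War}, $s\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(4\ee Ds/v)^v$ strict sign patterns. All $2^s$ patterns must occur, so $2^s\le(\ee K^4N^2)^{Nm}$.
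\end{proof}

\section{Related inequalities}\label{se:related}

\subsection{Other rules of the game}

The equilibria of \citet{RSY} require that strength can be divided freely. In the symmetric game Theorem~\ref{th:signs} allows restrictions.

\begin{corollary}
Suppose that both coaches choose from the same set of allocations of a fixed total, and that one allocation $\ba^*$ in the set is majorized by all the others. Then $\ba^*$ is, up to order, the only optimal strategy, pure or mixed. In particular, if an integer total must be divided into $m$ nonnegative integer strengths, the optimal strengths differ by at most one.
\end{corollary}

\begin{proof}
Gladiators of strength zero can be discarded. By Theorem~\ref{th:signs}(a), $\ba^*$ ties with its permutations and is the favourite against every other allocation. So the value is zero, and a mixed strategy that puts positive mass elsewhere does worse than that against $\ba^*$.
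\end{proof}

Now let strength $a$ beat strength $b$ with probability $\phi(a)/(\phi(a)+\phi(b))$. Call $\phi$ \emph{concave admissible} if it is continuous, concave, nondecreasing and vanishes only at $0$. The Tullock functions $\phi(a)=a^\gamma$ with $0<\gamma\le1$ are examples. For this class the condition of Theorem~\ref{th:signs}(a) is exact.

\begin{corollary}
Team $A$ wins the $k$-fold match with probability at least $1/2$, for every positive integer $k$ and every concave admissible $\phi$, if and only if all $D_j\ge0$.
\end{corollary}

\begin{proof}
Suppose that all $D_j\ge0$. At $0$ and at the given strengths, the concave function $\arctan(t\phi(\cdot))$ agrees with a nonnegative combination of functions $\min(\cdot,u)$. Since $L\ge0$, the transformed teams have $\Delta\ge0$, and Proposition~\ref{pr:angle} applies.

Conversely, if $D_j<0$, then $u=b_{(j)}>0$, and $L(u)\le D_j<0$ by \eqref{eq:legendre}. Take $\phi=\min(\cdot,u)$. By the law of large numbers, the probability that $A$ wins tends to $0$ as $k\to\infty$.
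\end{proof}

\subsection{Sample means and medians}

\citet[Section~6.2]{RSY} discuss a bet between two statisticians on who will have the larger mean of exponential observations, together with a variant for nested samples due to Kagan. Both conclusions hold far more generally.

\begin{corollary}
Let $m>n$, and let $\bar X_m$ and $\bar Y_n$ be the means of independent samples of sizes $m$ and $n$ from a nondegenerate GGC law. Then $\Prob(\bar X_m>\bar Y_n)>1/2$. If $\bar X_n$ is the mean of the first $n$ observations of the first sample, then $\Prob(\bar X_m>\bar X_n)-1/2$ has the sign of $m-2n$.
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{th:ggc} with uniform weights. The second follows because $\bar X_m>\bar X_n$ exactly when the last $m-n$ observations have a larger mean than the first $n$.
\end{proof}

The bound of \citet{CR} extends to coefficients of either sign.

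\begin{corollary}
For $W$ as in \eqref{eq:W}, $|\Med[W]-\E[W]|\le\frac13\max_i|\lambda_i|$. In particular, if $\xi$ is a standard normal vector and $C$ is a symmetric matrix, possibly indefinite, then the median of $\xi^{\top}C\xi$ differs from the trace of $C$ by at most two thirds of its operator norm.
\end{corollary}

\begin{proof}
Let $a=\max_i|\lambda_i|$ and $x=\E[W]-a/3$. Let $Z\sim\GAMMA(\nu,1)$ be independent of $W$. For large $\nu$, Theorem~\ref{th:gamma} with a small enough $b$ gives $\Prob(W-xZ/\nu>0)>1/2$. Letting $\nu\to\infty$ we get $\Prob(W>x)\ge1/2$. The same argument applies to $-W$. For the quadratic form, the shapes are $1/2$ and the coefficients are twice the nonzero eigenvalues.
\end{proof}

\section{Comments and extensions}\label{se:comments}

Normalized independent exponentials are uniformly distributed on a simplex, so Theorem~\ref{th:signs}(a) has a geometric form. Cut a simplex by a hyperplane through its centroid, and list the distances to the hyperplane of the vertices on each side. The two lists have the same sum. If they differ and one is majorized by the other, then the side with the more equal list has the larger volume.

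Theorems~\ref{th:signs} and~\ref{th:third} do not decide every match. Theorem~\ref{th:universal} shows that the remaining matches obey no ordinal law, but its teams are close to one another and their margins are small. We do not know the largest margin that can be kept all the way around a cycle of teams.

Some assumption on the law is needed in Theorem~\ref{th:ggc}: for equal totals, a continuous symmetric law gives probability exactly $1/2$. The proof uses the gamma structure twice, in \eqref{eq:pick} and in the concavity of the phase $\arctan(\lambda t)$. Whether the theorem holds for all nondegenerate self-decomposable laws on the positive half-line is open to us.

\end{document}
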